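\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ctrl}{\mathsf{Control}}
\newcommand{\Grad}{\mathsf{Grad}}
\newcommand{\Path}{\mathsf{Path}}

\title{The Complexity of Fine-tuning Diffusion Models:\\ Sharp Threshold, Algorithm, and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models are commonly fine-tuned by maximizing a reward minus $\beta$ times a Kullback--Leibler penalty. For smooth scores and rewards, Han, Razaviyayn and Xu showed that the resulting control problem is well posed, and that an idealized policy iteration converges, when $\beta$ is large enough. We determine exactly when the problem can be solved efficiently under such smoothness assumptions. There is a critical value $\beta_c$, the top eigenvalue of an explicit matrix. For $\beta\ge\beta_c$, a multilevel algorithm runs a control of relative regret $\eta$ over $T$ denoising steps with $T^2\eta^{-C}$ queries to the score and the reward. The constant $C$ is universal, so the query count depends neither on the dimension nor on the smoothness constants. For every $\beta<\beta_c$, small regret in high dimension requires exponentially many queries, and it cannot be achieved in polynomial time from the source code of the model unless $\mathsf{NP}=\mathsf{RP}$. For affine scores, which include the exact scores of Gaussian data, we also find the best relative regret that efficient algorithms can guarantee: it is $(1-\beta/\beta_c)_+$.
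\end{abstract}

\section{Introduction}

A pre-trained diffusion model \cite{ho} is usually adapted to a downstream task before it is used. When the task is described by a reward, the standard approach modifies the denoising steps to raise the expected reward and pays a Kullback--Leibler (KL) penalty for the modification \cite{fan,adjoint,tang}. A large penalty coefficient $\beta$ keeps the model close to the original. A small one permits a larger gain, but leaves a less regular optimization problem.

Han, Razaviyayn and Xu \cite{hrx} formulated this task as a discrete-time stochastic control problem in which the fine-tuned score is the control. They assumed that the score, the reward and their derivatives are Lipschitz. Under recursively defined lower bounds on the penalty, they proved that the optimal control is unique and smooth and that their policy iteration, PI-FT, converges linearly.

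Two questions remain. First, PI-FT updates functions on all of $\R^d$, and one value of an iterate involves up to $T$ nested expectations. Its convergence therefore does not tell us whether the optimal control can be computed in high dimension. Second, the lower bound on $\beta$ comes from a contraction argument. It is not clear whether the bound is a limitation of PI-FT or of every algorithm.

\subsection*{Our work and contributions.}
We answer both questions by showing that the problem has a computational phase transition at an explicit value $\beta_c$ (Theorem \ref{thm:main}). The hypothesis of the well-posedness theorem in \cite{hrx} turns out to be equivalent to $\beta>\beta_c$.

At and above $\beta_c$, we give a fully polynomial algorithm. It needs no training, function class or coverage assumption, and its query count is free of the dimension. It remains efficient when the optimal model is at KL divergence of order $d$ from the pre-trained one. The main difficulty is to keep the exponent universal as $\beta$ approaches $\beta_c$, where the smoothness bound on the value function blows up.

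Below $\beta_c$, we prove an exponential query lower bound and $\mathsf{NP}$-hardness under randomized reductions. Both apply to all samplers, including those that train a network first or use non-Gaussian transitions. For affine scores, our upper and lower bounds on the regret match at every $\beta$. In that case, raising the penalty to $\beta_c$ is minimax optimal among efficient methods.

\subsection*{Related literature.}

\paragraph{Control formulations of fine-tuning.}
The closest work is \cite{hrx}. We take from it the model, the regularity recursion and the fixed-point update. Continuous-time formulations are studied in \cite{tang,adjoint,wang}, and gradient flows over feedback controls in \cite{bai}. These works address well-posedness, training objectives and convergence in function space, rather than computational cost. The pathwise gradient in our algorithm is the discrete form of the lean adjoint of \cite{adjoint}.

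\paragraph{Complexity of steering diffusion models.}
Gupta et al.\ \cite{gupta} proved that diffusion posterior sampling is intractable under a cryptographic assumption, and Bruna and Han \cite{bruna} gave sufficient conditions for tractability in linear inverse problems. Moitra, Risteski and Rohatgi \cite{mrr1,mrr2} work with exact scores. They give algorithms for linear and low-dimensional convex rewards, and prove hardness for a rank-one concave quadratic reward. Those results separate problems by the form of the reward. We allow general smooth rewards and scores and locate the transition in $\beta$. To our knowledge, no matching threshold was known for this problem. The model for such statements is the transition for the hard-core distribution \cite{weitz,sly}. Hiding a random direction from an oracle is a classical device \cite{ny}. Our task is to do so without losing any constant factor in the smoothness bounds.

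\paragraph{Multilevel methods and multistage optimization.}
Sampling methods for multistage stochastic programs typically have cost exponential in the horizon \cite{shapiro,lan}. Zhang and Jaillet \cite{zhang} obtain linear dependence on the horizon, at a cost exponential in the number of gradient iterations. Our algorithm builds on multilevel Monte Carlo \cite{giles} and its recursive form, the multilevel Picard method \cite{mlp}. That method has been extended to discounted Bellman equations with finitely many actions, with an exponent that depends on the discount factor \cite{beck}. Its standard form can suffer from the curse of dimensionality on control problems \cite{hn}. The idea of evaluating accurate drift corrections only at rare random steps appears in Jacot's multilevel Euler--Maruyama method \cite{jacot}. We tie the rate of these evaluations to the regularity recursion, which is what gives a universal exponent.

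\subsection*{Notations and Organization.}
We write $|\cdot|$ for the Euclidean norm and the operator norm, $\|\xi\|=(\E|\xi|^2)^{1/2}$ for a random vector $\xi$, $Df$ for a Jacobian, and $u_+=\max\{u,0\}$. We use the convention $1/0=\infty$. Section \ref{sec:setup} defines the problem and states the main theorem. Section \ref{sec:alg} proves the upper bound and Section \ref{sec:lower} the lower bounds. Section \ref{sec:disc} discusses their scope.

\section{Problem set-up and threshold results}\label{sec:setup}

\subsection{Problem set-up}

\paragraph{Stochastic control formulation.}
Let $\alpha_t\in(0,1)$ and $\sigma_t,\beta_t>0$ for $0\le t<T$. Let $Y_0,W_0,\dots,W_{T-1}$ be independent standard Gaussian vectors in $\R^d$. The pre-trained model with scores $s_t$ is
\[
Y_{t+1}=f_t(Y_t)+\sigma_tW_t,\qquad f_t(y)=\frac{y+(1-\alpha_t)s_t(y)}{\sqrt{\alpha_t}} .
\]
Fine-tuning replaces $s_t(Y_t)$ by a control $U_t$. Controls are square integrable and may depend on the past and on independent randomness. Following \cite{hrx}, the value of a control is
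\begin{equation}\label{eq:J}
J(U)=\E\Big[r(Y_T)-\sum_{t=0}^{T-1}\beta_t\frac{(1-\alpha_t)^2}{2\alpha_t\sigma_t^2}|U_t-s_t(Y_t)|^2\Big],
\end{equation}
where $r$ is the expected reward. The $t$-th penalty is $\beta_t$ times the KL divergence between the controlled and the pre-trained transition. Put $J^*=\sup_UJ(U)$. The \emph{regret} of $U$ is $J^*-J(U)$.

Fix constants $L_0,A_t>0$ and $L_1,B_t\ge0$. An \emph{instance} is a reward and a family of scores that satisfy the following assumptions.

\begin{Assumption}[Reward]\label{ass:r}
The function $r$ is $L_0$-Lipschitz and $\nabla r$ is $L_1$-Lipschitz.
\end{Assumption}

\begin{Assumption}[Pre-trained model]\label{ass:s}
Each $f_t$ is $A_t$-Lipschitz and $Df_t$ is $B_t$-Lipschitz.
\end{Assumption}

In \cite{hrx}, $s_t$ is $L^s_{0,t}$-Lipschitz and $Ds_t$ is $L^s_{1,t}$-Lipschitz. This implies Assumption \ref{ass:s} with
\begin{equation}\label{eq:AB}
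A_t=\frac{1+(1-\alpha_t)L^s_{0,t}}{\sqrt{\alpha_t}},\qquad B_t=\frac{(1-\alpha_t)L^s_{1,t}}{\sqrt{\alpha_t}} .
\end{equation}
Our version also allows $A_t<1$, so it can record that a denoising step is contractive.

\paragraph{Computational model.}
An algorithm knows all the constants above. A \emph{query} returns $(s_t(y),Ds_t(y))$ or $(r(y),\nabla r(y))$ at a chosen point. Our algorithm uses Jacobians only through vector--Jacobian products. The cost of an algorithm is the expected number of queries it needs to generate one trajectory, including any spent on training.

The lower bounds cover more than controls. A \emph{sampler} is any randomized algorithm that outputs a trajectory $Y_{0:T}$ with $Y_0\sim\mathcal N(0,I_d)$. If the output has law $\Q$, its regret is $J^*-J(\Q)$, where
\[
J(\Q)=\E_\Q\Big[r(Y_T)-\sum_{t=0}^{T-1}\beta_t\,\KL\big(\Q(Y_{t+1}\in\cdot\mid Y_{0:t})\,\big\|\,\mathcal N(f_t(Y_t),\sigma_t^2I_d)\big)\Big],
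\]
and $J(\Q)=-\infty$ if the expected penalty is infinite. By convexity of KL, the law $\Q$ generated by a control $U$ satisfies $J(\Q)\ge J(U)$.

\paragraph{Normalized coordinates.}
Let $a_t=\prod_{s=t}^{T-1}A_s$, with $a_T=1$, and define
\[
\varsigma_t=a_{t+1}\sigma_t,\qquad \tau_t=\frac{\varsigma_t^2}{\beta_t},\qquad c_t=\frac{L_0a_{t+1}B_t}{a_t^2}\quad(t<T),\qquad c_T=L_1 .
\]
Substitute $X_t=a_tY_t$, $F_t(x)=a_{t+1}f_t(x/a_t)$ and $U_t=s_t(Y_t)+\frac{\sqrt{\alpha_t}\sigma_t^2a_{t+1}}{(1-\alpha_t)\beta_t}p_t$. The problem becomes
\begin{equation}\label{eq:norm}
X_{t+1}=F_t(X_t)+\tau_tp_t+\varsigma_tW_t,\qquad J=\E\Big[r(X_T)-\frac12\sum_{t=0}^{T-1}\tau_t|p_t|^2\Big].
\end{equation}
Assumption \ref{ass:s} says precisely that $F_t$ is $1$-Lipschitz and $DF_t$ is $(c_t/L_0)$-Lipschitz. We work with \eqref{eq:norm} from now on. Put
\[
\bar\tau_t=\sum_{s<t}\tau_s,\qquad \bar\tau=\bar\tau_T,\qquad \bar c=\sum_{t=1}^Tc_t,\qquad \Gamma=\bar c\,\bar\tau,\qquad
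G=\frac{L_0^2\bar\tau}{2},\qquad \mathsf D=\frac{(L_0\bar\tau)^2}{a_0^2+\sum_t\varsigma_t^2}.
\]

\begin{Lemma}[Cost of a larger penalty]\label{lem:compare}
Let $0\le\tilde\tau_t\le\tau_t$. Let $\tilde J^*$ be the optimal value of \eqref{eq:norm} with $\tilde\tau$ in place of $\tau$ and the same noise. Then $J^*\le\tilde J^*+\frac{L_0^2}{2}\sum_t(\tau_t-\tilde\tau_t)$.
\end{Lemma}

\begin{proof}
Use the same process $p$ in both problems. Since every $F_t$ is $1$-Lipschitz, the terminal states differ by at most $\sum_t(\tau_t-\tilde\tau_t)|p_t|$. The first objective thus exceeds the second by at most $\E\sum_t(\tau_t-\tilde\tau_t)(L_0|p_t|-\frac12|p_t|^2)$. Finally, $L_0|p|-\frac12|p|^2\le L_0^2/2$.
\end{proof}

Taking $\tilde\tau=0$ shows that fine-tuning gains at most $G$ over the pre-trained model. Equality holds when $F_t$ is the identity and $r$ is linear with slope $L_0$. We therefore measure regret relative to $G$.

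\subsection{The computational threshold}

For a real sequence $z_0=0,z_1,\dots,z_T$, let $\mathcal E(z)=\sum_{t<T}(z_{t+1}-z_t)^2/\tau_t$. The central quantity is
\begin{equation}\label{eq:theta}
\theta=\max_{z\ne0}\frac{\sum_{t=1}^Tc_tz_t^2}{\mathcal E(z)}=\lambda_{\max}\Big(\big[\sqrt{c_sc_t}\;\bar\tau_{\min(s,t)}\big]_{s,t=1}^T\Big).
\end{equation}
For the second expression, substitute $z_t=\sum_{s<t}\sqrt{\tau_s}\,\omega_s$. Since $z_t^2\le\bar\tau\mathcal E(z)$, we have $\theta\le\Gamma$. If $\beta_t\equiv\beta$, then
\[
\theta=\frac{\beta_c}{\beta},\qquad \beta_c=\lambda_{\max}\Big(\Big[\sqrt{c_sc_t}\sum_{j<\min(s,t)}a_{j+1}^2\sigma_j^2\Big]_{s,t=1}^T\Big).
\]

To discuss running time as $d\to\infty$, we use the \emph{proportional regime}. In it, $T$ and rational numbers $\alpha_t,\sigma_t,\beta_t,A_t,b_t,L_1$ are fixed, while $L_0=\sqrt d$ and $B_t=b_t/\sqrt d$. Then $\theta$ and $\Gamma$ do not depend on $d$, and $G$ and $\mathsf D$ are proportional to $d$.

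\begin{Theorem}[Computational threshold]\label{thm:main}
Let $0<\eta\le1/2$. When $\theta>1$, put
\[
\Delta=\max\Big\{1-\frac1{L_1\bar\tau},\ \frac{(\theta-1)^3}{72\,\theta^2\Gamma^2}\Big\}>0 .
\]
\begin{enumerate}[(i)]
\item There is a control that, on every instance, has regret at most $\big((1-1/\theta)_++\eta\big)G$ and cost at most $T^2\eta^{-C}$. Here $C$ is a universal constant.
\item Let $\theta>1$. If a sampler has regret at most $(\Delta-\eta)G$ on every instance, then on some instance its cost is at least
\[
\frac{\eta^2}{36}\exp\Big(\frac{\eta^2}{288}\min\{d-1,\lfloor\mathsf D\rfloor\}\Big)-T .
\]
\item Let $\theta>1$ in the proportional regime, and fix $\eta$. Consider a randomized polynomial-time algorithm that receives $d$ in unary and polynomial-time programs that evaluate the scores, the reward and their derivatives to any precision. Suppose that, on every instance, it outputs to within distance $1$ a trajectory whose law has regret at most $(\Delta-\eta)G$. Then $\mathsf{NP}=\mathsf{RP}$.
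\end{enumerate}
If $B_t=0$ for all $t$, then $\theta=L_1\bar\tau$ and $\Delta=1-1/\theta$, so the regret bounds match.
\end{Theorem}

Arbitrarily small relative regret is thus achievable at polynomial cost if and only if $\theta\le1$, that is, $\beta\ge\beta_c$. The control in (i) also uses only polynomially many arithmetic operations in $d$, $T$ and $1/\eta$. For comparison, consider selecting the best of $M$ pre-trained samples. By Gaussian concentration, this raises the expected reward by at most $L_0\big(2(a_0^2+\sum_t\varsigma_t^2)\log M\big)^{1/2}$. A gain of $G/2$ then needs $M\ge e^{\mathsf D/32}$, on either side of the threshold.

\begin{Remark}[Size of the threshold]
Take $A_t=\sqrt{\alpha_t}$ and $\sigma_t^2=1-\alpha_t$, as for standard Gaussian data. Then $\sum_{j<t}\varsigma_j^2=a_t^2-a_0^2$. If $B_t=0$, we get $\beta_c=L_1(1-\prod_t\alpha_t)$, and the hard instances below use the exact scores $s_t(y)=-y$. If $B_t\le b(1-\alpha_t)$, bounding the eigenvalue by the trace gives $\beta_c\le L_1+L_0\sum_ta_{t+1}B_t\le L_1+2bL_0$, uniformly in $T$.
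\end{Remark}

We next relate $\theta$ to the regularity of the problem. As long as the $\lambda_t$ remain positive, define backward in time
\begin{equation}\label{eq:ric}
h_T=c_T,\qquad \gamma_t=\tau_th_{t+1},\qquad \lambda_t=1-\gamma_t,\qquad h_t=c_t+\frac{h_{t+1}}{\lambda_t}.
\end{equation}

\begin{Lemma}[Riccati criterion]\label{lem:ric}
We have $\theta<1$ if and only if $\lambda_{T-1},\dots,\lambda_0$ are all positive. In that case $h_{t+1}\le\theta/\bar\tau_{t+1}$ and $\lambda_t\ge1-\theta$ for $0\le t<T$.
\end{Lemma}

\begin{proof}
If $\lambda_t>0$, completing the square gives
\[
h_{t+1}z_{t+1}^2-\frac{(z_{t+1}-z_t)^2}{\tau_t}=\frac{h_{t+1}}{\lambda_t}z_t^2-\frac{\lambda_t}{\tau_t}\Big(z_{t+1}-\frac{z_t}{\lambda_t}\Big)^2 .
\]
Hence, if $\lambda_t,\dots,\lambda_{T-1}>0$, then
\begin{equation}\label{eq:var}
h_tz_t^2=\max_{z_{t+1},\dots,z_T}\Big\{\sum_{s=t}^Tc_sz_s^2-\sum_{s=t}^{T-1}\frac{(z_{s+1}-z_s)^2}{\tau_s}\Big\},
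\end{equation}
and the maximizer is unique. If all $\lambda_t$ are positive, the case $t=0$, $z_0=0$ shows that $\theta<1$.

Conversely, let $\theta<1$, and suppose that $\lambda_t,\dots,\lambda_{T-1}>0$ for some $1\le t\le T$. Take the maximizer in \eqref{eq:var} with $z_t=1$, and let $S$ be the value of the second sum there. Extend it by $z_s=\bar\tau_s/\bar\tau_t$ for $s<t$, so that $\mathcal E(z)=1/\bar\tau_t+S$. Then $h_t\le\theta\mathcal E(z)-S\le\theta/\bar\tau_t$, and so $\lambda_{t-1}\ge1-\theta$. Backward induction completes the proof.
\end{proof}

\begin{Remark}[The condition of Han, Razaviyayn and Xu]
Under \eqref{eq:AB}, the recursion in \cite[Theorem 2.8]{hrx} reduces to $h_t=c_t+h_{t+1}/\lambda_t$, where their constant $L^{V^*}_{1,t}$ is $a_t^2h_t$. They require numbers $\lambda_t\in(0,1)$ with $\lambda_t\le1-\tau_th_{t+1}$. Decreasing $\lambda_t$ can only increase $h_t,\dots,h_0$. By Lemma \ref{lem:ric}, their hypothesis can therefore be met exactly when $\theta<1$.
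\end{Remark}

Define $V_T=r$ and, for $t<T$,
\[
\bar V_t(m)=\E V_{t+1}(m+\varsigma_tW_t),\qquad Q_t(x,p)=\bar V_t(F_t(x)+\tau_tp)-\frac{\tau_t}2|p|^2,\qquad V_t(x)=\max_pQ_t(x,p).
\]
The next lemma is essentially contained in \cite[Theorem 2.8]{hrx}. We include a proof because Assumption \ref{ass:s} is more general than theirs.

\begin{Lemma}[Regularity]\label{lem:reg}
Let $\theta<1$. Then $|\nabla V_t|\le L_0$ and $\nabla V_t$ is $h_t$-Lipschitz. The maximizer $p_t^*(x)$ is the fixed point of the $\gamma_t$-contraction $p\mapsto\nabla\bar V_t(F_t(x)+\tau_tp)$, and the map $\Phi_t=F_t+\tau_tp_t^*$ is $\lambda_t^{-1}$-Lipschitz. Moreover,
\begin{equation}\label{eq:env}
|p_t^*|\le L_0,\qquad \nabla V_t=DF_t^\top p_t^*,\qquad 0\le V_t(x)-Q_t(x,p)\le\tau_t|p-p_t^*(x)|^2 .
\end{equation}
\end{Lemma}

\begin{proof}
Suppose that the bounds on $\nabla V_{t+1}$ hold. They pass to $\nabla\bar V_t$. The function $Q_t(x,\cdot)$ has gradient $\tau_t(\nabla\bar V_t(F_t(x)+\tau_tp)-p)$, so it is $\tau_t\lambda_t$-strongly concave with a $2\tau_t$-Lipschitz gradient. This gives the fixed-point equation and the first and last statements of \eqref{eq:env}. The middle statement is the envelope theorem.

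From $\Phi_t=F_t+\tau_t\nabla\bar V_t\circ\Phi_t$ we get $(1-\gamma_t)|\Phi_t(x)-\Phi_t(x')|\le|x-x'|$. Thus $p_t^*=\nabla\bar V_t\circ\Phi_t$ is $(h_{t+1}/\lambda_t)$-Lipschitz. It follows that $DF_t^\top p_t^*$ is bounded by $L_0$ and has Lipschitz constant $c_t+h_{t+1}/\lambda_t=h_t$.
\end{proof}

\section{Algorithm development and complexity analysis}\label{sec:alg}

Until the final proof of this section we assume $\theta<1$ and $L_1>0$, so that $0<\gamma_t<1$.

\subsection{Proposed algorithm}

For a path $x=(x_{t+1},\dots,x_T)$, let
\[
\mathcal A_t(x)=DF_{t+1}(x_{t+1})^\top\cdots DF_{T-1}(x_{T-1})^\top\nabla r(x_T).
\]
Each Jacobian has norm at most $1$. Changing one factor at a time gives
\begin{equation}\label{eq:adj}
|\mathcal A_t(x)|\le L_0,\qquad |\mathcal A_t(x)-\mathcal A_t(x')|\le\sum_{s=t+1}^Tc_s|x_s-x_s'| .
\end{equation}
Let $X^*_{t+1}=m+\varsigma_tW_t$ and $X^*_{s+1}=\Phi_s(X_s^*)+\varsigma_sW_s$. Iterating $\nabla V_s=DF_s^\top(\nabla\bar V_s\circ\Phi_s)$ yields
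\begin{equation}\label{eq:rep}
\nabla\bar V_t(m)=\E\,\mathcal A_t(X^*).
\end{equation}

Algorithm \ref{alg} has three mutually recursive routines. $\Ctrl$ performs the PI-FT update at a single state. $\Grad$ estimates \eqref{eq:rep} by a multilevel average. $\Path$ approximates $\mathcal A_t(X^*)$, and requests accurate controls only at a few random steps. All draws and all calls use fresh randomness, except for the noise $W$ passed as an argument. The recursion terminates because $\Path$ calls $\Ctrl$ only at later times.

\begin{algorithm}[ht]
\caption{Multilevel Policy Iteration for Fine-Tuning}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Routine} $\Ctrl_n(t,x)$:
\STATE \quad If $n=0$, return $0$. Otherwise set $p\leftarrow\Ctrl_{n-1}(t,x)$.
\STATE \quad Repeat $\lceil2/\lambda_t\rceil$ times: $p\leftarrow\Grad_n(t,F_t(x)+\tau_tp)$. Return $p$.
\STATE \textbf{Routine} $\Grad_n(t,m)$:
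\STATE \quad Draw independent copies $W^{k,i}$ of $(W_t,\dots,W_{T-1})$. With $\Path_{-1}=0$, return
\[
\sum_{k=0}^n\frac1{4^{n-k}}\sum_{i=1}^{4^{n-k}}\big[\Path_k(t,m,W^{k,i})-\Path_{k-1}(t,m,W^{k,i})\big].
\]
\STATE \textbf{Routine} $\Path_k(t,m,W)$:
\STATE \quad Set $X_{t+1}=m+\varsigma_tW_t$.
\STATE \quad For $s=t+1,\dots,T-1$, draw $M_j\sim\mathrm{Poisson}(4^{k-j}\gamma_s)$ for $1\le j\le k$, and set
\begin{align*}
P_s&=\sum_{j=1}^k\frac1{4^{k-j}\gamma_s}\sum_{i=1}^{M_j}\big[\Ctrl_j(s,X_s)-\Ctrl_{j-1}(s,X_s)\big],\\
X_{s+1}&=F_s(X_s)+\tau_sP_s+\varsigma_sW_s .
\end{align*}
\STATE \quad Return $\mathcal A_t(X)$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}

Define the condition number
\begin{equation}\label{eq:kappa}
\kappa_t=\frac{h_{t+1}}{\lambda_th_T}\le\frac1{(1-\theta)L_1\bar\tau_{t+1}},
\end{equation}
where the inequality follows from Lemma \ref{lem:ric}.

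\begin{Theorem}[Evaluation of the optimal control]\label{thm:alg}
Let $\theta<1$, $L_1>0$, $0<\delta\le1/2$ and $K=2500/\delta^2$. For all $t<T$, $x\in\R^d$ and $n\ge0$,
\[
\|\Ctrl_n(t,x)-p_t^*(x)\|\le4\kappa_t^KL_0\,2^{-(1-\delta)n},
\]
and the call makes at most $8(T+1)\delta^{-1}\kappa_t^K\,4^{(1+\delta)n}$ queries in expectation.
\end{Theorem}

Error $\varepsilon L_0$ therefore costs $O\big(T\delta^{-1}\kappa_t^{O(1/\delta^2)}\varepsilon^{-2-8\delta}\big)$ queries. The exponent of $\varepsilon$ is arbitrarily close to that of a single Monte Carlo average, although $p_t^*$ is defined by $T-t$ nested expectations and maximizations.

The proof is a backward induction. Step $s$ contributes to the error and to the cost in proportion to $\gamma_s$, and these contributions telescope against powers of $h_s$. To make this precise, set
\[
\rho=2^{-(1-\delta)},\qquad \mu_s=\frac{c_s}{h_s},\qquad w_s=\Big(\frac{h_s}{h_T}\Big)^K,\qquad e_s=\frac{4w_{s+1}}{\lambda_s}.
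\]
We will use $\rho>1/2$, $4\rho^2=4^\delta$ and $\sum_{j\ge0}4^{-\delta j}\le1/\delta$. For $s<T$, \eqref{eq:ric} reads $h_{s+1}=\lambda_s(1-\mu_s)h_s$. In particular, $w_s\ge w_{s+1}\ge1$. Bernoulli's inequality gives $\lambda_s^{-K}-1\ge K\gamma_s/\lambda_s$ and $\lambda_s^{-2K}-1\ge K\gamma_s/\lambda_s^2$. Hence
\begin{equation}\label{eq:tele}
\frac{\gamma_sw_{s+1}}{\lambda_s}\le\frac{w_s-w_{s+1}}K,\qquad
\frac{\gamma_sw_{s+1}^2}{\lambda_s^2}\le\frac{w_s^2-w_{s+1}^2}K,\qquad
\mu_sw_s\le w_s-w_{s+1}.
\end{equation}

\begin{Lemma}[Error along one path]\label{lem:path}
Fix $t$, and suppose that for every $s$ with $t<s<T$,
\begin{equation}\label{eq:hyp}
\|\Ctrl_j(s,x)-p_s^*(x)\|\le e_sL_0\rho^j\qquad\text{for all }x\in\R^d\text{ and }j\ge0 .
\end{equation}
Let $X^*$ be driven by the noise $W$. Then, for all $m$ and $k\ge0$,
\[
\|\Path_k(t,m,W)-\mathcal A_t(X^*)\|\le\tfrac12\sqrt\delta\,w_{t+1}L_0\rho^k .
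\]
\end{Lemma}

\begin{proof}
\underline{Step 1: Bias and variance of $P_s$.}
Condition on everything computed up to and including $X_s$. If $M\sim\mathrm{Poisson}(u)$ and the $\xi_i$ are i.i.d.\ and independent of $M$, then $u^{-1}\sum_{i\le M}\xi_i$ has mean $\E\xi_1$ and total variance $\E|\xi_1|^2/u$. The conditional mean of $P_s$ therefore telescopes to that of $\Ctrl_k(s,X_s)$, which is within $e_sL_0\rho^k$ of $p_s^*(X_s)$. By \eqref{eq:hyp}, a difference at level $j$ has $L^2$ norm at most $e_sL_0(\rho^j+\rho^{j-1})\le3e_sL_0\rho^j$. So the conditional variance of $P_s$ is at most
\[
\sum_{j=1}^k\frac{9e_s^2L_0^2\rho^{2j}}{4^{k-j}\gamma_s}\le\frac{9e_s^2L_0^2\rho^{2k}}{\delta\gamma_s}.
\]

\underline{Step 2: Propagation of the error.}
Put $D_s=h_s\|X_s-X_s^*\|/(L_0\rho^k)$, so that $D_{t+1}=0$. We have
\[
X_{s+1}-X^*_{s+1}=\Phi_s(X_s)-\Phi_s(X_s^*)+\tau_s\big(P_s-p_s^*(X_s)\big).
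\]
The conditionally centered part of $P_s$ is orthogonal in $L^2$ to the remaining terms. By Step 1 and Lemma \ref{lem:reg},
\[
D_{s+1}^2\le\big((1-\mu_s)D_s+\gamma_se_s\big)^2+\frac9\delta\gamma_se_s^2 .
\]
Define $\nu_s\ge0$ by $\nu_s^2=\frac9\delta\sum_{j=s}^{T-1}\gamma_je_j^2$, and let $\widetilde D_s=(D_s^2+\nu_s^2)^{1/2}$. The last inequality bounds $\widetilde D_{s+1}$ by the length of the planar vector $(1-\mu_s)(D_s,\nu_s)+(\gamma_se_s,\mu_s\nu_s)$. Hence
\[
\mu_s\widetilde D_s\le\widetilde D_s-\widetilde D_{s+1}+\gamma_se_s+\mu_s\nu_s\qquad(t<s<T).
\]
Summing, and using $\mu_T=1$ and $\widetilde D_{t+1}=\nu_{t+1}$, we obtain
\begin{equation}\label{eq:sum}
\sum_{s=t+1}^T\mu_sD_s\le\nu_{t+1}+\sum_{s=t+1}^{T-1}(\gamma_se_s+\mu_s\nu_s).
\end{equation}

\underline{Step 3: Telescoping.}
By \eqref{eq:tele},
\[
\sum_{s=t+1}^{T-1}\gamma_se_s\le\frac{4w_{t+1}}K,\qquad \nu_s\le\frac{12w_s}{\sqrt{\delta K}},\qquad \sum_{s=t+1}^{T-1}\mu_sw_s\le w_{t+1}.
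\]
The right side of \eqref{eq:sum} is thus at most $(4/K+24/\sqrt{\delta K})w_{t+1}\le\frac12\sqrt\delta\,w_{t+1}$. By \eqref{eq:adj}, the error in the statement is at most $L_0\rho^k$ times the left side of \eqref{eq:sum}.
\end{proof}

\begin{Lemma}[Number of paths]\label{lem:cost}
Let $\chi=4^{1+\delta}$. In expectation, $\Ctrl_n(t,x)$ makes at most $8w_{t+1}\chi^n/(\delta\lambda_t)$ calls to $\Path$, nested calls included.
\end{Lemma}

\begin{proof}
Assume the claim at all times after $t$. By \eqref{eq:tele}, the count for $\Path_k(t,\cdot,\cdot)$, including the call itself, is at most
\[
1+\sum_{s=t+1}^{T-1}\sum_{j=1}^k4^{k-j}\gamma_s\,\frac{16w_{s+1}\chi^j}{\delta\lambda_s}
\le\chi^k\Big(1+\frac{16(w_{t+1}-1)}{\delta^2K}\Big)\le w_{t+1}\chi^k .
\]
The count for $\Grad_n(t,\cdot)$ is then at most $2w_{t+1}\sum_{k\le n}4^{n-k}\chi^k\le2w_{t+1}\chi^n/\delta$. Finally, $\Ctrl_n(t,x)$ calls each of $\Grad_1(t,\cdot),\dots,\Grad_n(t,\cdot)$ at most $3/\lambda_t$ times, and $\sum_{j=1}^n\chi^j\le\frac43\chi^n$.
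\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
We prove \eqref{eq:hyp} at time $t$, assuming it at all later times. Let $R=\frac12\sqrt\delta\,w_{t+1}$. The mean of $\Grad_n$ equals that of $\Path_n$, so by \eqref{eq:rep} and Lemma \ref{lem:path} its bias is at most $RL_0\rho^n$. Its summands are independent. Those with $k=0$ are bounded by $L_0$. Those with $k\ge1$ have $L^2$ norm at most $3RL_0\rho^k$, because both paths approximate the same $\mathcal A_t(X^*)$. Therefore
\[
\|\Grad_n(t,m)-\nabla\bar V_t(m)\|^2\le\Big(R^2+1+\frac{9R^2}\delta\Big)L_0^2\rho^{2n}\le4w_{t+1}^2L_0^2\rho^{2n}.
\]
This bound is uniform in $m$, so it also applies conditionally on a random argument. By Lemma \ref{lem:reg}, each update $p\mapsto p'$ in $\Ctrl_n(t,x)$ satisfies
\[
\|p'-p_t^*(x)\|\le\gamma_t\|p-p_t^*(x)\|+2w_{t+1}L_0\rho^n .
\]
At level $0$, \eqref{eq:hyp} holds because $|p_t^*|\le L_0$. Suppose that it holds at level $n-1$. Since $\gamma_t^{\lceil2/\lambda_t\rceil}\le\exp(-2)<1/4$, the error at level $n$ is at most
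\[
\frac14e_tL_0\rho^{n-1}+\frac{2w_{t+1}}{\lambda_t}L_0\rho^n\le e_tL_0\rho^n .
\]
This proves \eqref{eq:hyp}. Each path makes at most $T$ queries of its own, and each evaluation of $F_t(x)$ in $\Ctrl$ can be charged to a distinct path. Both claims now follow from \eqref{eq:hyp}, Lemma \ref{lem:cost} and $w_{t+1}/\lambda_t\le\kappa_t^K$.
\end{proof}

It remains to remove the condition number and the restrictions on $\theta$ and $L_1$. We do this by raising the penalty and leaving the first steps uncontrolled.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
\underline{Step 1: A well-conditioned surrogate.}
Let $\varepsilon=\eta/4$ and $\vartheta=\max\{\theta,1\}$. Consider the same instance with
\[
\tau_t'=\frac{(1-\varepsilon)\tau_t}{\vartheta},\qquad L_1'=L_1+\frac{\varepsilon\vartheta}{\bar\tau},
\]
and use primes for the quantities attached to this problem. Since $z_T^2\le\bar\tau\mathcal E(z)$,
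\[
\sum_tc_t'z_t^2\le(1+\varepsilon)\vartheta\,\mathcal E(z)=(1-\varepsilon^2)\,\mathcal E'(z).
\]
Thus $\theta'\le1-\varepsilon^2$. Let $t_0$ be the smallest $t$ with $\bar\tau_{t+1}\ge\varepsilon\bar\tau$. For $t\ge t_0$, \eqref{eq:kappa} gives $\kappa_t'\le2\varepsilon^{-4}$.

Apply Theorem \ref{thm:alg} to the surrogate with $\delta=1/2$, and take the smallest $n$ with $4(2\varepsilon^{-4})^K2^{-n/2}\le\varepsilon$. For $t\ge t_0$, the estimate $\hat p_t=\Ctrl_n(t,X_t)$ has $L^2$ error at most $\varepsilon L_0$ and costs $T\varepsilon^{-O(1)}$ queries. Our control shifts the state by $0$ for $t<t_0$ and by $\tau_t'\hat p_t$ for $t\ge t_0$. Its total cost is at most $T^2\eta^{-C}$.

\underline{Step 2: Regret.}
Let $\tilde\tau_t=\tau_t'\mathbf 1\{t\ge t_0\}$, and let $\tilde J$ be the objective \eqref{eq:norm} with $\tilde\tau$ in place of $\tau$. For any control $p$, telescoping the value functions gives
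\[
\tilde J(p)=\E V'_{t_0}(X_{t_0})-\sum_{t\ge t_0}\E\big[V_t'(X_t)-Q_t'(X_t,p_t)\big].
\]
By \eqref{eq:env}, $\tilde J^*=\E V'_{t_0}(X_{t_0})$ and $\tilde J^*-\tilde J(\hat p)\le\bar\tau\varepsilon^2L_0^2=2\varepsilon^2G$. In the original problem, the shift $\tau_t'\hat p_t$ incurs the penalty $(\tau_t')^2|\hat p_t|^2/(2\tau_t)\le\tau_t'|\hat p_t|^2/2$. Our control therefore has value at least $\tilde J(\hat p)$. Finally, $\sum_t(\tau_t-\tilde\tau_t)\le(1-1/\vartheta+2\varepsilon)\bar\tau$. Lemma \ref{lem:compare} bounds the regret by $(1-1/\vartheta+2\varepsilon+2\varepsilon^2)G\le(1-1/\vartheta+\eta)G$.
\end{proof}

\section{Hard instances and lower bound analysis}\label{sec:lower}

When $\theta>1$, some displacement $z$ earns more from curvature, $\frac12\sum_tc_tz_t^2$, than it pays in penalty, $\frac12\mathcal E(z)$. We place all of this curvature in a cone around a hidden direction. A sampler with small regret must enter the cone, and the cone is hard to find.

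\subsection{Construction}

Let $\Lambda=L_0\bar\tau$ and $\zeta=\eta/12$, and fix an integer $N$ with $1\le N\le\min\{d-1,\mathsf D\}$. Write $x=(x^0,z,x'')\in\R\times\R^N\times\R^{d-1-N}$, and let $\mathbf e$ be the first coordinate vector. Fix $0<\ell\le L_0/\bar c$. The function $H(u)=\int_0^u\min\{\ell,s_+\}\,ds$ is convex, nondecreasing and $\ell$-Lipschitz. For a unit vector $v\in\R^N$, define
\[
\varphi_v(z)=v\cdot z-\zeta(|z|+\Lambda),\qquad \psi_v=H\circ\varphi_v .
\]
Let $\epsilon_0=0$ and $\epsilon_t=c_t\ell/L_0\le1$ for $1\le t\le T$. The instance $\mathcal I_v$ has $F_0(x)=x$ and
\begin{equation}\label{eq:inst}
F_t(x)=(1-\epsilon_t)x+\frac{c_t}{L_0}\psi_v(z)\,\mathbf e\quad(1\le t<T),\qquad r(x)=(1-\epsilon_T)L_0x^0+c_T\psi_v(z).
\end{equation}
The instance $\mathcal I_\varnothing$ is obtained by replacing $\psi_v$ with $0$.

\begin{Lemma}[Admissibility]\label{lem:adm}
Both $\mathcal I_v$ and $\mathcal I_\varnothing$ satisfy Assumptions \ref{ass:r} and \ref{ass:s}. They agree on a neighborhood of $\{x:v\cdot z\le\zeta|z|\}$.
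\end{Lemma}

\begin{proof}
On $\{v\cdot z\le\zeta|z|\}$, which contains $z=0$, we have $\varphi_v\le-\zeta\Lambda$. So $\psi_v$ vanishes near this set, and $\nabla\psi_v$ is locally Lipschitz everywhere. Outside the set,
\[
|\nabla\varphi_v|^2=1-2\zeta\,\frac{v\cdot z}{|z|}+\zeta^2\le1 .
\]
Hence $|\nabla\psi_v|\le\ell$. Almost everywhere,
\[
\nabla^2\psi_v=H''(\varphi_v)\nabla\varphi_v\nabla\varphi_v^\top-\zeta\frac{H'(\varphi_v)}{|z|}\Big(I-\frac{zz^\top}{|z|^2}\Big).
\]
Since $0\le H'(\varphi_v)\le|z|$, this is a difference of two positive semidefinite matrices of norm at most $1$. Thus $\nabla\psi_v$ is $1$-Lipschitz, which gives the required Lipschitz constants of $DF_t$ and $\nabla r$. Also $|DF_t|\le1-\epsilon_t+c_t\ell/L_0=1$, and in the same way $|\nabla r|\le L_0$. The same bounds hold for $\mathcal I_\varnothing$.
\end{proof}

Let $g_t=\prod_{s=t+1}^T(1-\epsilon_s)$. For numbers $q_t\ge0$ with $\sum_t\tau_tq_t\le\Lambda$, put $m_0=0$ and $m_{t+1}=(1-\epsilon_t)m_t+\tau_tq_t$. Define
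\[
\mathcal H=\sum_{t=1}^Tg_tc_tH(m_t)-\frac12\sum_{t=0}^{T-1}\tau_tq_t^2 .
\]
Up to a small error, this is the gain from steering along $v$ with the controls $q_t$.

\subsection{Lower bound analysis}

\begin{Lemma}[A good sampler enters the cone]\label{lem:cone}
Let $\Q$ be the output law of a sampler whose regret on $\mathcal I_v$ is at most $\mathcal H-\eta G$. Let $Z_t$ be the $z$-component of $X_t$. Then the event $\mathcal B=\{\varphi_v(Z_t)>0\text{ for some }1\le t\le T\}$ satisfies $\Q(\mathcal B)\ge\eta^2/36$.
\end{Lemma}

\begin{proof}
\underline{Step 1: Splitting the objective.}
Suppose that $X$ follows \eqref{eq:norm} with square integrable $p_t=(p_t^0,p_t^z,p_t'')$, not necessarily adapted. Unrolling the first coordinate gives
\[
r(X_T)=L_0\sum_{t<T}g_t\tau_tp_t^0+\sum_{t=1}^Tg_tc_t\psi_v(Z_t)+(\text{a centered Gaussian term}).
\]
With $J_0=\frac{L_0^2}2\sum_t\tau_tg_t^2$, it follows that
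\begin{equation}\label{eq:split}
J\le J_0+\E S,\qquad S=\sum_{t=1}^Tg_tc_t\psi_v(Z_t)-\frac12\sum_{t<T}\tau_t|p_t^z|^2,
\end{equation}
with equality when $p_t^0=L_0g_t$ and $p_t''=0$. The process $Z$ has linear dynamics. Let $\Xi_t$ be the solution with $p^z=0$ and the same initial state and noise. It is centered, and $\|\Xi_t\|^2\le N(a_0^2+\sum_s\varsigma_s^2)\le\Lambda^2$.

\underline{Step 2: The optimal value.}
Use the deterministic control $p_t=(L_0g_t,q_tv,0)$. Then $Z_t=m_tv+\Xi_t$ with $0\le m_t\le\Lambda$, so $\E\varphi_v(Z_t)\ge m_t-3\zeta\Lambda$. Jensen's inequality gives $\E\psi_v(Z_t)\ge H(m_t)-3\zeta\ell\Lambda$. Since $\bar c\,\ell\Lambda\le L_0\Lambda=2G$,
\begin{equation}\label{eq:Jstar}
J^*\ge J_0+\mathcal H-6\zeta G=J_0+\mathcal H-\eta G/2 .
\end{equation}

\underline{Step 3: The value of the sampler.}
Talagrand's inequality \cite{talagrand} states that $\mathcal W_2^2(\mu,\mathcal N(m,\varsigma^2I))\le2\varsigma^2\KL(\mu\,\|\,\mathcal N(m,\varsigma^2I))$ for every probability measure $\mu$, where $\mathcal W_2$ is the quadratic Wasserstein distance. Successively for each $t$, couple the conditional law of $X_{t+1}$ under $\Q$ optimally with $\mathcal N(F_t(X_t),\varsigma_t^2I)$. This realizes $\Q$ in the form \eqref{eq:norm}, with $X_0,W_0,\dots,W_{T-1}$ independent and with $p_t$ allowed to depend on $W_t$. Moreover, $\frac12\tau_t\E|p_t|^2$ is at most the $t$-th expected penalty in $J(\Q)$. So $J(\Q)\le J_0+\E S$ by \eqref{eq:split}.

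Outside $\mathcal B$ we have $S\le0$. Everywhere, $\psi_v(Z_t)\le\ell|Z_t|\le\ell|\Xi_t|+\ell\sum_s\tau_s|p_s^z|$, and hence
\[
S\le\ell\sum_{t=1}^Tc_t|\Xi_t|+\sum_s\tau_s\Big(L_0|p_s^z|-\frac12|p_s^z|^2\Big)\le\ell\sum_{t=1}^Tc_t|\Xi_t|+G .
\]
By the Cauchy--Schwarz inequality, $\E S\le2G\,\Q(\mathcal B)^{1/2}+G\,\Q(\mathcal B)\le3G\,\Q(\mathcal B)^{1/2}$. Together with \eqref{eq:Jstar}, this shows that the regret is at least $\mathcal H-\eta G/2-3G\,\Q(\mathcal B)^{1/2}$. The claim follows.
\end{proof}

\begin{Lemma}[Size of the hidden gain]\label{lem:gain}
If $\theta>1$, the construction can be carried out with $\mathcal H\ge\Delta G$.
\end{Lemma}

\begin{proof}
We treat the two terms in $\Delta$ separately. The first matters only when $L_1\bar\tau>1$. In that case, replace $c_t$ by $0$ for $t<T$, which only shrinks the class of instances. Take $\ell=L_0/L_1$ and $q_t=L_0$. Then $m_T=\Lambda\ge\ell$, and
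\[
\mathcal H=L_1\Big(\ell\Lambda-\frac{\ell^2}2\Big)-G=\Big(1-\frac1{L_1\bar\tau}\Big)G .
\]

For the second term, let $0<\varepsilon\le(\theta-1)/(6\theta)$ and $\ell=\varepsilon L_0/\bar c$, so that $\sum_t\epsilon_t=\varepsilon$. Let $z^*$ be a maximizer in \eqref{eq:theta}. After replacing its increments by their absolute values and rescaling, we may assume that $z^*$ is nondecreasing and $z_T^*=\ell$. Take $q_t=(z^*_{t+1}-z^*_t)/\tau_t$. Then $\sum_t\tau_tq_t=\ell=\varepsilon\Lambda/\Gamma\le\Lambda$, since $\Gamma\ge\theta>1$. Also $g_t\ge1-\varepsilon$ and $(1-\varepsilon)z_t^*\le m_t\le\ell$, so $H(m_t)=m_t^2/2$. Therefore
\begin{equation}\label{eq:gain}
\mathcal H\ge\frac{(1-\varepsilon)^3\theta-1}2\,\mathcal E(z^*)\ge\frac{\theta-1}4\cdot\frac{\ell^2}{\bar\tau}=\frac{(\theta-1)\varepsilon^2}{2\Gamma^2}\,G .
\end{equation}
The choice $\varepsilon=(\theta-1)/(6\theta)$ completes the proof.
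\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take $N=\min\{d-1,\lfloor\mathsf D\rfloor\}$. If $N=0$, there is nothing to prove. Otherwise, by Lemmas \ref{lem:cone} and \ref{lem:gain}, for every unit vector $v$ the output on $\mathcal I_v$ lies in $\mathcal B$ with probability at least $\eta^2/36$.

Run the sampler on $\mathcal I_v$ and on $\mathcal I_\varnothing$ with the same randomness. Suppose that no query point and none of the states $X_1,\dots,X_T$ of the run on $\mathcal I_\varnothing$ satisfies $v\cdot z>\zeta|z|$. By Lemma \ref{lem:adm}, the two runs are then identical, and $\mathcal B$ does not occur.

Now draw $v$ uniformly from the unit sphere, independently of the run on $\mathcal I_\varnothing$. For fixed $z$, the spherical cap bound \cite{ball} gives $\mathbb P(v\cdot z>\zeta|z|)\le\exp(-N\zeta^2/2)$. If $\mathsf q$ is the cost on $\mathcal I_\varnothing$, a union bound yields $\eta^2/36\le(\mathsf q+T)\exp(-N\eta^2/288)$.
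\end{proof}

For part (iii) we need a program that evaluates $\psi_v$ without revealing $v$. We use two published results.

\begin{enumerate}[(a)]
\item \emph{List decoding} \cite{gs}. For each fixed $\xi>0$ there are codes $\mathrm{Enc}:\{0,1\}^k\to\{\pm1\}^N$, with $N$ polynomial in $k$, that have a polynomial-time encoder and a polynomial-time list decoder. Given $\omega\in\{\pm1\}^N$, the decoder lists all messages whose codewords agree with $\omega$ in at least $(\frac12+\xi)N$ positions.
\item \emph{Unique satisfiability} \cite{vv}. Suppose that a randomized polynomial-time algorithm finds, with probability bounded away from zero, the satisfying assignment of every Boolean formula that has exactly one. Then $\mathsf{NP}=\mathsf{RP}$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
By decreasing $\eta$, we may assume that it is rational. Let $\phi$ be a formula in $k$ variables with a unique satisfying assignment $u$. Take the code in (a) with $\xi=\zeta^2/8$, and set $v=\mathrm{Enc}(u)/\sqrt N$. Choose $d=O(N)$ so large that $N\le\min\{d-1,\mathsf D\}$ and $\zeta\Lambda>2\max_ta_t$.

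\underline{Step 1: Decoding from the cone.}
As a threshold $b$ varies over $\R\setminus\{z_1,\dots,z_N\}$, the vector $\omega_b=(\operatorname{sign}(z_i-b))_{i\le N}$ takes at most $N+1$ values. Let $\mathsf{Find}(z)$ list-decode all of them and test every candidate on $\phi$. This takes polynomial time and is unaffected by positive rescaling of $z$. We claim that it finds $u$ whenever $v\cdot z>\zeta|z|$.

Let $M=2|z|/(\zeta\sqrt N)$, and let $\bar z$ be $z$ with its coordinates clipped to $[-M,M]$. Since $|z_i-\bar z_i|\le z_i^2/M$, we have $|v\cdot(z-\bar z)|\le\zeta|z|/2$. Thus $v\cdot\bar z/M>\zeta^2\sqrt N/4$. For $b$ uniform on $[-M,M]$, we have $\E\omega_b=\bar z/M$. So some $\omega_b$ satisfies $\mathrm{Enc}(u)\cdot\omega_b>\zeta^2N/4$, and it agrees with $\mathrm{Enc}(u)$ in at least $(\frac12+\xi)N$ positions. This proves the claim.

\underline{Step 2: The reduction.}
To evaluate $\psi_v$ and its gradient at $z$, run $\mathsf{Find}(z)$. If it returns $u$, compute $v$ and use the definition. Otherwise return zero, which is correct by Step 1 and Lemma \ref{lem:adm}. Programs for $\mathcal I_v$ can thus be written down from $\phi$ alone.

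Run the assumed algorithm on these programs. By Lemmas \ref{lem:cone} and \ref{lem:gain}, with probability at least $\eta^2/36$ some $Z_t$ satisfies $\varphi_v(Z_t)>0$. In normalized coordinates, the reported approximation $\tilde z$ is within $a_t$ of $Z_t$. Hence $v\cdot\tilde z-\zeta|\tilde z|>\zeta\Lambda-2a_t>0$. Applying $\mathsf{Find}$ to all reported states recovers $u$, and (b) gives $\mathsf{NP}=\mathsf{RP}$.
\end{proof}

\begin{Remark}[The threshold under the assumptions of \cite{hrx}]
Let $A_t,B_t$ be given by \eqref{eq:AB} with all $L^s_{0,t}>0$, and put $\tilde A_t=1+(1-\alpha_t)L^s_{0,t}$. For the instances \eqref{eq:inst}, the matrix $(1-\alpha_t)Ds_t=\tilde A_tDF_t-I$ has norm at most $|\tilde A_t(1-\epsilon_t)-1|+\tilde A_t\epsilon_t$. This equals $(1-\alpha_t)L^s_{0,t}$ whenever $\epsilon_t\le1-1/\tilde A_t$. That condition is automatic for the affine instances, and it holds in \eqref{eq:gain} once $\varepsilon\le\min_t(1-1/\tilde A_t)$. Also, $Ds_t$ is $L^s_{1,t}$-Lipschitz by \eqref{eq:AB}. Parts (ii) and (iii) therefore hold for the smaller class considered in \cite{hrx}, with a possibly smaller $\Delta>0$ that is independent of $d$ in the proportional regime. The threshold is unchanged.
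\end{Remark}

\section{Discussions}\label{sec:disc}

\subsection{Unrestricted transitions}
Let $\beta_t\equiv\beta$. Among all path laws, $J(\Q)$ is maximized by reweighting the pre-trained law, given $Y_0$, by $\exp(r(Y_T)/\beta)$. This maximum is at least $J^*$, so our lower bounds also hold when it is the benchmark.

The positive side changes at the same point. For twice differentiable instances, the second derivative of $W\mapsto r(Y_T)$ in a direction $\omega$ is at most $\sum_tc_tz_t^2\le\beta_c|\omega|^2$ in absolute value, where $z_t=\sum_{s<t}\varsigma_s|\omega_s|$. For $\beta>\beta_c$, the reweighted law is thus strongly log-concave in the noise variables, and Langevin methods \cite{vw} sample it in time polynomial in $dT$ and $(1-\beta_c/\beta)^{-1}$. Sampling in noise space is an existing idea; see, for example, \cite{outsourced}. It does not give Theorem \ref{thm:main}(i), because it produces no control for \eqref{eq:J}, needs a constant penalty, and has a query cost that grows with $d$.

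\subsection{Limitations and open questions}
The threshold is a worst-case statement about a smoothness class. Particular models and rewards may be tractable well below it. The exponent $C$ from our proof is very large, and we make no claim about the practical speed of Algorithm \ref{alg}.

When some $B_t>0$, we locate the threshold exactly, but below it we only place the best efficient relative regret between $\Delta$ and $1-1/\theta$. The nonlinear hard instances satisfy the smoothness assumptions, as a learned score might, but they are not exact scores of a data distribution. Exact scores can help, for instance with linear rewards \cite{mrr1}. The threshold for exact non-Gaussian scores remains open.

\section{Conclusion}
For smooth scores and rewards, a single eigenvalue $\beta_c$ decides whether KL-regularized fine-tuning is tractable. At and above it, a near-optimal control can be run with polynomially many queries, independently of the dimension. Below it, every efficient sampler loses a fixed fraction of the largest possible gain on some instance, and for affine scores that fraction is exactly $1-\beta/\beta_c$. Guarantees of near-optimality for weaker regularization must therefore use structure beyond these smoothness bounds.

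\begin{thebibliography}{99}
\bibitem{bai} Y.~Bai, L.-P.~Chaintron, Z.~Ren, and S.~Wang. Convex geometry of diffusion laws and gradient flows for stochastic control. arXiv:2610.03487, 2026.
\bibitem{ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.
\bibitem{beck} C.~Beck, A.~Jentzen, K.~Kleinberg, and T.~Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.
\bibitem{bruna} J.~Bruna and J.~Han. Provable posterior sampling with denoising oracles via tilted transport. In \emph{NeurIPS}, 2024.
\bibitem{adjoint} C.~Domingo-Enrich, M.~Drozdzal, B.~Karrer, and R.~T.~Q.~Chen. Adjoint matching: Fine-tuning flow and diffusion generative models with memoryless stochastic optimal control. In \emph{ICLR}, 2025.
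\bibitem{fan} Y.~Fan et al. DPOK: Reinforcement learning for fine-tuning text-to-image diffusion models. In \emph{NeurIPS}, 2023.
\bibitem{giles} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3):607--617, 2008.
\bibitem{gupta} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price, and Z.~Xun. Diffusion posterior sampling is computationally intractable. In \emph{ICML}, 2024.
\bibitem{gs} V.~Guruswami and M.~Sudan. List decoding algorithms for certain concatenated codes. In \emph{STOC}, 2000.
\bibitem{hrx} Y.~Han, M.~Razaviyayn, and R.~Xu. Stochastic control for fine-tuning diffusion models: Optimality, regularity, and convergence. arXiv:2412.18164, version of August 2025.
\bibitem{ho} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.
\bibitem{mlp} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, T.~A.~Nguyen, and P.~von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. \emph{Proceedings of the Royal Society A}, 476, 2020.
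\bibitem{hn} M.~Hutzenthaler and T.~A.~Nguyen. Full history recursive multilevel Picard approximations suffer from the curse of dimensionality for the Hamilton--Jacobi--Bellman equation of a stochastic control problem. arXiv:2506.23969, 2025.
\bibitem{jacot} A.~Jacot. Polynomial speedup in diffusion models with the multilevel Euler--Maruyama method. arXiv:2603.24594, 2026.
\bibitem{lan} G.~Lan and Z.~Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. arXiv:1707.03324, 2017.
\bibitem{mrr1} A.~Moitra, A.~Risteski, and D.~Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.
\bibitem{mrr2} A.~Moitra, A.~Risteski, and D.~Rohatgi. The tractability landscape of diffusion alignment: regularization, rewards, and computational primitives. arXiv:2605.11361, 2026.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
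\bibitem{shapiro} A.~Shapiro and A.~Nemirovski. On complexity of stochastic programming problems. In \emph{Continuous Optimization}, Springer, 2005.
\bibitem{sly} A.~Sly. Computational transition at the uniqueness threshold. In \emph{FOCS}, 2010.
\bibitem{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6:587--600, 1996.
\bibitem{tang} W.~Tang. Fine-tuning of diffusion models via stochastic control: entropy regularization and beyond. arXiv:2403.06279, 2024.
\bibitem{vv} L.~G.~Valiant and V.~V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47:85--93, 1986.
\bibitem{vw} S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. In \emph{NeurIPS}, 2019.
\bibitem{outsourced} S.~Venkatraman et al. Outsourced diffusion sampling: Efficient posterior inference in latent spaces of generative models. In \emph{ICML}, 2025.
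\bibitem{wang} Z.~Wang and L.~Wang. Generalized fine-tuning of diffusion models via stochastic control and FBSDEs. arXiv:2607.22660, 2026.
\bibitem{weitz} D.~Weitz. Counting independent sets up to the tree threshold. In \emph{STOC}, 2006.
\bibitem{zhang} J.~Zhang and P.~Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.
\end{thebibliography}

\end{document}
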